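# Least variable marked MAP arrivals and the infinite-server model $MMAP_K|G_K|\infty$ with catastrophes: the number of phases up to constant factors

Claude

*Autonomous unpublished manuscript*

We ask how many phases a marked Markovian arrival process (MMAP) with $K$ types, batches allowed, needs in order to have rate vector $\lambda$ and asymptotic covariance at most a positive definite matrix $S$. We prove a lower bound by a product of $K$ lattice minima, with a constant depending only on $K$. For positive rates, a random walk on a finite abelian group attains the bound, up to a factor depending on $K$ and on a balance parameter of $(S,\lambda)$. For fixed positive rates it follows that the least total variance with $m$ phases has the Erlang order $1/m$ only when all ratios of rates are rational. For almost all rates it is $m^{-(K+1)/(2K)+o(1)}$. The same formula governs the infinite-server model with general service times, resource vectors and semi-Markov catastrophes, for variance targets above a fixed threshold and uniformly in the total load.

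**Key words:** marked MAP, infinite-server queue, catastrophe, Aldous–Shepp inequality, entropy, successive minima

## Introduction

Infinite-server queues describe the demand that traffic places on a network. When the traffic has several classes, the usual input model is the MMAP of He and Neuts [2]. Kerobyan, Covington, Kerobyan and Enakoutsa [1] study the $MMAP_K|G_K|\infty$ queue with resource vectors and semi-Markov catastrophes, with resource management in view. A companion paper [3] treats $K$ independent streams.

MMAPs approximate every marked point process [4], but this does not say how many phases are needed. The number of phases $m$ is the size of every matrix in the analysis. It is also the memory of any Markovian source that produces the traffic. High variability is cheap, since large batches need only one phase. Low variability, as in shaped or scheduled traffic, is expensive.

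For one type the price is well understood. Aldous and Shepp [5] proved that a phase-type law of order $m$ has squared coefficient of variation at least $1/m$, with equality for the Erlang law. O'Cinneide [6] strengthened this to the convex order. The scalar problem for matrix-exponential laws with real spectrum was solved in [7]. For Markov currents, a related bound was conjectured in [8] and proved in [9]. The bound of [9] covers several currents, but it sees a linear combination of them only through its mean. Joint bounds in terms of entropy production are given in [10]. To our knowledge, the order of the least variance with $m$ phases has not been determined for general rates, even with two types.

In this paper we show that the number of phases is governed by

$$F(S,\lambda)=\frac{1}{\det S}\ \min_{n_1,\dots,n_K}\ \prod_{j=1}^K\big(n_j^{T}Sn_j+|n_j\cdot\lambda|\big), \tag{1}$$

where the minimum is over linearly independent vectors of $\mathbb Z^K$. For $K=1$ this is $1+\lambda/S$, the Erlang order. Theorem 1 is the lower bound, and it holds for every MMAP. Theorem 2 is the matching construction for positive rates, with a constant that also depends on the balance parameter (9).

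Theorem 3 shows that the answer depends on the arithmetic of the rates. For rates $(1,2)$ the least total variance has order $m^{-1}$. For rates $(1,\sqrt2)$ it has order $m^{-3/4}$. Two independent Erlang streams give only $m^{-1/2}$. Theorem 4 carries the formula over to the queue of [1] without passing to a heavy-traffic limit.

The lower bound measures the information in the phase at up to $K$ ranges of scales. Entropy between scales is a tool from the study of self-similar measures [11,12]. Successive minima along a family of convex bodies are studied in [13]. Steps adapted to a lattice are used in monotone difference schemes [14]. We do not use the transform formulas of [1].

## 1. Model Description

Customers arrive according to an MMAP with $m\times m$ characteristic matrices $D_0$ and $D_h$, $h\in\mathbb Z_+^K\setminus\{0\}$. Here $h_r$ is the number of type $r$ customers in a batch. We assume that $\sum_h|h|^2D_h$ is finite and that $D=D_0+\sum_hD_h$ is irreducible, with stationary vector $\pi$. The phase process $J(t)$ is stationary. The vector $N(t)$ counts the arrivals of each type in $(0,t]$, and $\lambda=EN(1)$. Put

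$$\Sigma_0=\lim_{t\to\infty}\frac{\operatorname{Cov}N(t)}{t},\qquad \Sigma_\gamma=2\gamma\operatorname{Cov}\int_0^\infty e^{-\gamma u}\,dN(u),\quad\gamma>0 .$$

Service begins on arrival. A type $r$ customer has service time distribution $B_r$ with finite positive mean, and $\bar B_r=1-B_r$. During service it holds a resource vector $\zeta_r$ with finite second moment and mean $\bar\zeta_r\ne0$. Service times and resources are independent of each other and of the arrivals. Let $\alpha_r$ be the total resource held by type $r$ customers at time 0. When $\zeta_r=1$, this is the queue size of type $r$.

The environment is a stationary irreducible semi-Markov process with finitely many states and finite positive mean sojourn times. Each of its jumps is a catastrophe that empties the system. During a sojourn, the parameters are those of the current state, and the MMAP is stationary and independent of the length of the sojourn.

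The states of the environment can therefore be treated one at a time. We condition on the state at time 0 and omit it from the notation. The time $A$ since the last catastrophe then has density proportional to the tail of the sojourn time. In particular, this density is bounded below on some interval $[0,a_0]$.

Matrix inequalities are in the positive semidefinite order. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K$, and $x\asymp y$ means $cy\le x\le Cy$.

## 2. The counting process

Fix a positive definite matrix $S$ and put

$$L=S^{1/2}\mathbb Z^K,\qquad L^*=S^{-1/2}\mathbb Z^K,\qquad \ell=S^{-1/2}\lambda .$$

The lattices $L$ and $L^*$ are dual. The first lemma comes from the usual martingale decomposition.

**Lemma 1.** Let $\Sigma_\gamma\le S$ for some $\gamma\ge0$. There is a process $X_t$ in $\mathbb R^K$ such that $X_t \bmod L^*$ is a fixed function of $J(t)$ and, whenever $t_0\ge0$ and $\gamma t\le1$,

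$$E\sup_{0\le u\le t}|X_{t_0+u}-X_{t_0}-\ell u|^2\le 8Kt. \tag{2}$$

**Proof.** Let $a(i)=\sum_h h\sum_k(D_h)_{ik}$ be the arrival rate vector in phase $i$. Since $\pi a=\lambda$, the equation $\gamma\psi-D\psi=a-\lambda$ has an $\mathbb R^K$-valued solution with $\pi\psi=0$. Then

$$M(t)=N(t)+\psi(J(t))-\psi(J(0))-\lambda t-\gamma\int_0^t\psi(J(u))\,du$$

is a square integrable martingale with stationary increments. Write $\operatorname{Cov}M(t)=\Omega t$ and $\Psi=\operatorname{Cov}\psi(J(0))$. For $\gamma>0$, integration by parts gives

$$\int_0^\infty e^{-\gamma u}(dN(u)-\lambda\,du)=\psi(J(0))+\int_0^\infty e^{-\gamma u}dM(u).$$

The two terms on the right are uncorrelated, so $\Sigma_\gamma=\Omega+2\gamma\Psi$. This also holds for $\gamma=0$, because $\psi$ is bounded.

Put $X_t=S^{-1/2}(N(t)+\psi(J(t)))$. By Doob's inequality, the left side of (2) is at most

$$8t\operatorname{tr}(S^{-1}\Omega)+2\gamma^2t^2\operatorname{tr}(S^{-1}\Psi)\le8t\operatorname{tr}(S^{-1}\Sigma_\gamma)\le 8Kt.\qquad\square$$

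## 3. Successive minima

Let $\Phi(u)=|u|^2+|u\cdot\ell|$ and $W_0=\{0\}$. For $j=1,\dots,K$, choose $u_j$ to minimize $\Phi$ on $L\setminus W_{j-1}$, and let $W_j$ be the span of $u_1,\dots,u_j$. Define:

- $s_j=\Phi(u_j)^{1/2}$, with $s_{K+1}=\infty$;
- $d_j$, the covolume of $L\cap W_j$ in $W_j$, with $d_0=1$;
- $b_j$, the length of the orthogonal projection of $\ell$ on $W_j$, with $b_0=0$;
- $\rho_j=\min\{s_{j+1},\max(s_j,b_j)\}$.

Thus $s_1\le\rho_1\le s_2\le\dots\le s_K\le\rho_K$. Among any $j$ independent vectors of $L$, one lies outside $W_{j-1}$. Hence the vectors $S^{-1/2}u_j$ attain the minimum in (1), and

$$F(S,\lambda)=(s_1\cdots s_K/d_K)^2 .$$

For $s>0$ put $\Theta_s=s^{-2}\,\mathrm{Id}+s^{-4}\ell\ell^T$ and $\|u\|_s^2=u^T\Theta_su$. With $p=|u|^2/s^2$ and $q=|u\cdot\ell|/s^2$, we have $\Phi(u)/s^2=p+q$ and $\|u\|_s^2=p+q^2$. Therefore

$$\Phi(u)\le s^2\ \Rightarrow\ \|u\|_s\le1,\qquad \Phi(u)\ge s^2\ \Rightarrow\ \|u\|_s\ge3/4. \tag{3}$$

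**Lemma 2.** For $0\le j<K$,

$$\frac{d_K}{d_j}\asymp\frac{\max(s_{j+1},b_j)}{s_{j+1}}\prod_{i>j}\frac{s_i^2}{\rho_i}. \tag{4}$$

Consequently,

$$F(S,\lambda)\asymp\frac{\rho_1\cdots\rho_K}{d_K}\asymp\prod_{j=1}^K\Big(\frac{\rho_j}{s_j}\Big)^2. \tag{5}$$

**Proof.** In the norm $\|\cdot\|_s$, the lattice $L\cap W_i$ has covolume $d_is^{-i}(1+b_i^2/s^2)^{1/2}$. Take $s=s_i$. Let $\eta$ be the least $\|\cdot\|_s$-distance to $W_{i-1}$ from a point $u\in(L\cap W_i)\setminus W_{i-1}$. It is the ratio of two consecutive covolumes:

$$\eta=\frac{d_i}{d_{i-1}s_i}\Big(\frac{s_i^2+b_i^2}{s_i^2+b_{i-1}^2}\Big)^{1/2}.$$

By (3), $\eta\le\|u_i\|_s\le1$.

For a lower bound, write the minimizing point as $u=\sum_{k<i}x_ku_k+z$ with $\|z\|_s=\eta$. Dirichlet's approximation theorem gives an integer $1\le n\le(2K)^K$ such that each $nx_k$ is within $1/(2K)$ of an integer $p_k$. The vector $nu-\sum p_ku_k$ lies in $L\setminus W_{i-1}$, so its norm is at least $3/4$ by (3). Its norm is also at most $1/2+(2K)^K\eta$. Thus $\eta\asymp1$, that is,

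$$\frac{d_i}{d_{i-1}}\asymp s_i\,\frac{\max(s_i,b_{i-1})}{\max(s_i,b_i)}.$$

For $i<K$ we have $\max(s_{i+1},b_i)/\max(s_i,b_i)=s_{i+1}/\rho_i$, and $\max(s_K,b_K)=\rho_K$. Multiplying over $i>j$ gives (4). The case $j=0$ reads $d_K\asymp\prod_i s_i^2/\rho_i$, which gives (5). $\square$

## 4. Model Analysis

We write $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information. Besides the chain rule and data processing, we use two standard facts [15].

- The entropy of an integer random variable is bounded in terms of its second moment.
- If $U\sim\mathcal N(0,\Theta)$ in $\mathbb R^K$ is independent of $\Delta$, and $E\,\Delta^T\Theta^{-1}\Delta\le PK$, then $I(\Delta;\Delta+U)\le\frac K2\log(1+P)$.

**Theorem 1.** Let $S$ be positive definite. Suppose that an MMAP with $m$ phases and rate vector $\lambda$ satisfies $\Sigma_0\le S$ or, more generally, $\Sigma_\gamma\le S$ for some $0\le\gamma\le s_1^2$. Then

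$$m\ \ge\ e^{H(\pi)}\ \ge\ c\,F(S,\lambda).$$

**Proof.** Take $X_t$ from Lemma 1, and let $\bar X_t$ be its image in the torus $\mathbb R^K/L^*$. Sums involving $\bar X_t$ are taken in this torus. With $U_s\sim\mathcal N(0,\Theta_s)$ independent of $X$, put

$$\mathcal I(s)=I(\bar X_0;\bar X_0+U_s).$$

Then $0\le\mathcal I(s)\le H(\pi)\le\log m$. The function $\mathcal I$ is nondecreasing, because $\Theta_s$ decreases with $s$. We shall prove that

$$\mathcal I(\rho_j)-\mathcal I(s_j)\ge2\log(\rho_j/s_j)-C,\qquad 1\le j\le K. \tag{6}$$

The intervals $(s_j,\rho_j)$ are disjoint, so the theorem follows by adding these inequalities and using (5).

*Step 1: observation at a random time.* Write $s=s_j$, $\rho=\rho_j$ and $b=b_j$. We may assume $\rho>s$, and then $\rho\le b$. Let $l=\lfloor\rho^2/s^2\rfloor$. Take $\tau$ uniform on $\{0,\dots,l-1\}$ and $U\sim\mathcal N(0,\Theta_\rho)$, with $\tau$, $U$ and $X$ independent. Put

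$$\mathbf X=(X_{k/\rho^2})_{0\le k<l},\qquad \Delta=X_{\tau/\rho^2}-X_0+U,\qquad Z=\bar X_0+\Delta=\bar X_{\tau/\rho^2}+U .$$

All times used are at most $s^{-2}\le s_1^{-2}$, so (2) applies to them.

The point $\bar X_{\tau/\rho^2}$ has the law of $\bar X_0$, and $Z$ depends on $(\mathbf X,\tau)$ only through this point. Therefore

$$\mathcal I(\rho)=I(\mathbf X,\tau;Z)=I(\mathbf X;Z)+\log l-H(\tau\mid\mathbf X,Z). \tag{7}$$

It remains to show that $I(\mathbf X;Z)\ge\mathcal I(s)-C$ and that $H(\tau\mid\mathbf X,Z)\le C$.

*Step 2: $Z$ retains the coarse information about the starting point.* Split $\Delta$ into the drift $\ell\tau/\rho^2$, the fluctuation bounded in (2), and $U$. We have $\ell^T\Theta_s^{-1}\ell\le s^4$, $\Theta_s^{-1}\le s^2\,\mathrm{Id}$ and $\Theta_\rho\le\Theta_s$. Hence

$$E\,\Delta^T\Theta_s^{-1}\Delta\le3(1+8K+K)\le30K. \tag{8}$$

Let $U'\sim\mathcal N(0,\Theta_s)$ be independent of everything else, and let $Z'=\bar X_0+U'$. Since $Z-Z'=\Delta-U'$ in the torus,

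$$\begin{aligned}\mathcal I(s)=I(\bar X_0;Z')&\le I(\bar X_0;Z)+I(\bar X_0;Z-Z'\mid Z)\\&\le I(\mathbf X;Z)+I(\bar X_0,Z;\Delta-U')\\&\le I(\mathbf X;Z)+I(\Delta;\Delta-U').\end{aligned}$$

By (8), the last term is at most $\frac K2\log31$.

*Step 3: given the path, $Z$ nearly determines the time.* Let $e\in W_j$ be the unit vector with $e\cdot\ell=b$, and put

$$f(k)=\frac{\rho^2}{b}\,e\cdot(X_{k/\rho^2}-X_0),\qquad 0\le k<l.$$

For $i\le j$, the pair $(\mathbf X,Z)$ determines $u_i\cdot\Delta$ modulo 1, because $u_i\in L$. By (3), (8) and the Cauchy–Schwarz inequality, $E(u_i\cdot\Delta)^2\le30K$. So the integers $\xi_i=\lfloor u_i\cdot\Delta\rfloor$ have entropy at most $C$.

Together with $(\mathbf X,Z)$, the integers $\xi_1,\dots,\xi_j$ determine the projection of $\Delta$ on $W_j$. They therefore determine

$$\frac{\rho^2}{b}\,e\cdot\Delta=f(\tau)+\varepsilon,\qquad \varepsilon=\frac{\rho^2}{b}\,e\cdot U .$$

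Here $E\varepsilon^2=\rho^2/b^2+1\le2$. So $\xi_0=\lfloor f(\tau)+\varepsilon\rfloor-\lfloor f(\tau)\rfloor$ also has entropy at most $C$.

Thus $\lfloor f(\tau)\rfloor$ is a function of $(\mathbf X,Z,\xi_0,\dots,\xi_j)$. Let $\nu$ be the number of $k<l$ with $\lfloor f(k)\rfloor=\lfloor f(\tau)\rfloor$. Then

$$H(\tau\mid\mathbf X,Z)\le C+H(\tau\mid\mathbf X,\lfloor f(\tau)\rfloor)\le C+E\log\nu .$$

To bound $\nu$, put $g(k)=f(k)-k$. By (2) and $\rho\le b$, on any index interval $[k_1,k_1+n]\subset[0,l-1]$ we have

$$E\max_k|g(k)-g(k_1)|^2\le8Kn .$$

Condition on $\tau=k_0$, and let $a\ge1$ be an integer. Suppose that some $k$ with $2^a\le|k-k_0|<2^{a+1}$ has $|f(k)-f(k_0)|<1$. Then $|g(k)-g(k_0)|\ge2^{a-1}$. So on the interval of indices within $2^{a+1}$ of $k_0$, the function $g$ deviates from its value at the left end by at least $2^{a-2}$. By Chebyshev's inequality, this has probability at most

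$$8K\cdot2^{a+2}/2^{2a-4}=512K\,2^{-a}.$$

Summing over $a,a+1,\dots$ gives $P(\nu\ge2^{a+1})\le1024K\,2^{-a}$. Hence $E\log\nu\le C$.

Steps 2 and 3, together with (7), prove (6). $\square$

The Erlang stream is a random walk on a cyclic group that emits a customer at each full turn. We now construct its analogue for $K$ types. For positive rates, define the balance parameter

$$\delta=\min_r\frac{\lambda_r}{(S_{rr}\,\lambda^TS^{-1}\lambda)^{1/2}}\in(0,1]. \tag{9}$$

When $S$ is a multiple of the identity, $\delta=\min_r\lambda_r/|\lambda|$.

**Theorem 2.** Let $S$ be positive definite and let all $\lambda_r>0$. There is an MMAP with rate vector $\lambda$, with $\Sigma_0\le S$, and with

$$m\le C\,\delta^{-2K}F(S,\lambda).$$

It has the form $N(t)=\lfloor Y(t)\rfloor$, taken coordinatewise, where $Y$ is a compound Poisson process with nonnegative jumps. Its phase $Y(t)\bmod\mathbb Z^K$ is a random walk on a finite abelian group.

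**Proof.** Put $R=64K(K+2)^2\delta^{-2}$ and $V=8K/R$.

*Step 1: the group.* Choose orthonormal vectors $e_1,\dots,e_K$ in turn, as follows.

- If $b_j>s_{j+1}$, then $\rho_j=s_{j+1}$. Take $e_j\in W_{j+1}$ orthogonal to $\ell,e_1,\dots,e_{j-1}$.
- Otherwise $\rho_j=\max(s_j,b_j)$. Take $e_j\in W_j$ orthogonal to $e_1,\dots,e_{j-1}$.

A dimension count shows that each choice is possible. In both cases $|e_j\cdot\ell|\le\rho_j$, and $e_j$ is a real combination of vectors $u_i$ with $s_i\le\rho_j$. Round the coefficients of $R\rho_je_j$ in this combination to the nearest integers. This gives $v_j\in L$ with

$$|v_j-R\rho_je_j|\le K\rho_j/2,\qquad |v_j\cdot\ell|\le(R+K/2)\rho_j^2\le2R\rho_j^2 .$$

The matrix with rows $v_j/(R\rho_j)$ is within $K^{3/2}/(2R)\le1/4$ of an orthogonal matrix in operator norm. So the $v_j$ form a basis of $\mathbb R^K$, and the dual basis $g_1,\dots,g_K$ satisfies $|g_j|\le2/(R\rho_j)$.

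Let $\Gamma$ be the lattice generated by the $g_j$. It contains $L^*$, and by (5),

$$[\Gamma:L^*]=\frac{|\det(v_1,\dots,v_K)|}{d_K}\le(2R)^K\frac{\rho_1\cdots\rho_K}{d_K}\le C\delta^{-2K}F(S,\lambda). \tag{10}$$

Change the signs of the pairs $(v_j,g_j)$ so that $w_j=v_j\cdot\ell\ge0$. Then

$$\sum_jw_jg_j=\ell,\qquad \sum_jw_j|g_j|^2\le V .$$

*Step 2: making the jumps nonnegative.* A walk with steps $g_j$ at rates $w_j$ has the right drift, but it could produce negative arrivals. We correct this by grouping the steps.

Put $a=(K+2)/(\delta|\ell|)$ and $y_0=aV$. Call $j$ *long* if $|g_j|>y_0$, and *short* otherwise. Let

$$\ell_0=\sum_{j\text{ short}}w_jg_j,\qquad \Lambda=\sum_{j\text{ long}}w_j|g_j| .$$

Then $|\ell-\ell_0|\le\Lambda\le V/y_0=1/a$.

For $t>0$, obtain $\chi(t)\in\Gamma$ from $t\ell_0$ by rounding each coefficient $tw_j$ to an adjacent integer, at random and without bias. Thus $E\chi(t)=t\ell_0$ and $|\chi(t)-t\ell_0|\le Ky_0$. Consider the compound Poisson process on $\Gamma$ with the following jumps:

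- $g_j+\chi(a|g_j|)$, at rate $w_j$, for each long $j$;
- $\chi(ay_0)$, at rate $(1-a\Lambda)/(ay_0)$.

Its drift is $(\ell-\ell_0)+a\Lambda\ell_0+(1-a\Lambda)\ell_0=\ell$.

Let $z$ be a jump, and put $y=|g_j|$ or $y=y_0$ according to its kind. Then

$$|z-ay\ell|\le y+Ky_0+ay\Lambda\le(K+2)y=\delta ay|\ell| .$$

By (9), it follows that

$$(S^{1/2}z)_r\ge ay\big(\lambda_r-\delta S_{rr}^{1/2}|\ell|\big)\ge0\quad\text{for every } r.$$

Also $|z|\le2ay|\ell|=2(K+2)y/\delta$. So the covariance of the process per unit time has trace at most

$$4(K+2)^2\delta^{-2}(V+y_0/a)=8(K+2)^2\delta^{-2}V=1 .$$

*Step 3: the MMAP.* Let $Y$ have the increments of this process multiplied by $S^{1/2}$. It has nonnegative jumps, drift $\lambda$, and covariance at most $S$ per unit time. Modulo $\mathbb Z^K$, its jumps generate a finite group whose order is bounded by (10).

Take $Y(0)\in[0,1)^K$ uniform on this group. Let $J(t)$ be the fractional part of $Y(t)$, and let $N(t)=\lfloor Y(t)\rfloor$. Then $J$ is stationary and irreducible. A jump $x$ from phase $i$ brings the batch $\lfloor i+x\rfloor\in\mathbb Z_+^K$, so $(N,J)$ is an MMAP. Since $N-Y$ is bounded, it has rate vector $\lambda$ and $\Sigma_0\le S$. $\square$

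## 5. Dependence on the arrival rates

Put

$$G(x)=F(\mathrm{Id},x)=\min_{n_1,\dots,n_K}\prod_{j=1}^K\big(|n_j|^2+|n_j\cdot x|\big).$$

Then $F(v\,\mathrm{Id},\lambda)=G(\lambda/v)$, and

$$G(x)\le G(tx)\le t^KG(x),\qquad t\ge1. \tag{11}$$

**Theorem 3.**

(a) For $|x|\ge1$,
$$c|x|\le G(x)\le C|x|^{2-2^{1-K}}.$$
The upper order is attained by arbitrarily large vectors $x$ with $\min_rx_r\ge|x|/(2\sqrt K)$.

In (b) and (c), $\theta\ne0$ is fixed, $\kappa\ge1$, and the constants may also depend on $\theta$ and $\eta$.

(b) If $\theta$ is a multiple of an integer vector, then $G(\kappa\theta)\asymp\kappa$. Otherwise $G(\kappa\theta)/\kappa\to\infty$ as $\kappa\to\infty$.

(c) Let $\eta\ge0$, and suppose that $|n\cdot\theta|\ge c|n|^{-(K-1+\eta)}$ for all $n\in\mathbb Z^K\setminus\{0\}$. Then
$$c\,\kappa^{2K/(K+1+\eta)}\le G(\kappa\theta)\le C\,\kappa^{2K(1+\eta)/(K+1)}.$$

**Proof.** (a) Apply Section 3 with $L=\mathbb Z^K$ and $\ell=x$. Here $s_j\ge1$, $d_j\ge1=d_K$, $b_K=|x|$ and $s_K^2\le1+|x|$. Hence $\rho_K\asymp|x|$.

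Put $P_j=\rho_j\cdots\rho_K$. By (5), $G(x)\asymp P_1\ge|x|$. For $1\le j<K$, the inequalities $\rho_{i-1}\le s_i$ and (4) give

$$(P_j/\rho_K)^2\le\prod_{i>j}s_i^2\le CP_{j+1}.$$

So $P_j\le C\rho_KP_{j+1}^{1/2}$. Iterating from $P_K=\rho_K$ gives the upper bound.

For sharpness, take $x_i=\kappa^{2^{1-i}}$, so that $x_{i+1}^2=x_i$. If the first nonzero coordinate of $n\in\mathbb Z^K$ is the $i$-th, then $|n|^2+|n\cdot x|\ge x_i/(4K^2)$. This is clear for $i=K$. For $i<K$, either $|n|\ge x_{i+1}/(2K)$, or

$$|n\cdot x|\ge x_i-K|n|x_{i+1}\ge x_i/2 .$$

Any $K$ independent vectors can be ordered so that the $j$-th has a nonzero $j$-th coordinate. Hence $G(x)\ge c\prod_jx_j=c\kappa^{2-2^{1-K}}$. The vector $(x_1,x_1+x_2,\dots,x_1+x_K)$ is the image of $x$ under a fixed unimodular matrix. It therefore has a comparable value of $G$, and it has the stated balance.

(b) If $\theta$ is a multiple of an integer vector, use $K-1$ independent integer vectors orthogonal to it and one further vector. This gives $G(\kappa\theta)=O(\kappa)$, and (a) gives the lower bound.

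Conversely, let $K\ge2$, and suppose that $G(\kappa\theta)/\kappa$ is bounded along a sequence $\kappa\to\infty$. By (5), $s_{K-1}\le\rho_{K-1}$ is bounded. So $u_1,\dots,u_{K-1}$ are constant along a subsequence. Since $\kappa|u_i\cdot\theta|$ is bounded, these vectors are orthogonal to $\theta$. Thus $\theta$ is a multiple of an integer vector.

(c) Every $n\ne0$ satisfies

$$|n|^2+\kappa|n\cdot\theta|\ge|n|^2+c\kappa|n|^{-(K-1+\eta)}\ge c\kappa^{2/(K+1+\eta)},$$

which gives the lower bound.

For the upper bound put $s=\kappa^{1/(K+1)}$. The symmetric convex body $\{u:|u|\le s,\ |u\cdot\theta|\le s^{1-K}\}$ has volume at least $c$. Let $\mu_1\le\dots\le\mu_K$ be its successive minima with respect to $\mathbb Z^K$. Minkowski's second theorem [16] bounds their product by $2^K$ divided by the volume.

The hypothesis gives $\mu_1s^{1-K}\ge c(\mu_1s)^{-(K-1+\eta)}$, that is, $\mu_1^{K+\eta}\ge cs^{-\eta}$. Hence $\mu_K\le C\mu_1^{1-K}\le Cs^\eta$. So there are $K$ independent integer vectors with $|n|^2+\kappa|n\cdot\theta|\le Cs^{2+2\eta}$. $\square$

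**Corollary.** Fix positive rates $\lambda$. Let $V(m)$ be the infimum of $\operatorname{tr}\Sigma_0$ over MMAPs with these rates and at most $m$ phases. As $m\to\infty$, with constants depending on $\lambda$:

1. $V(m)\asymp1/m$ if and only if all ratios of rates are rational.
2. $V(m)=m^{-(K+1)/(2K)+o(1)}$ for Lebesgue almost every $\lambda$.
3. $V(m)\asymp m^{-(K+1)/(2K)}$ for $\lambda=(1,2^{1/K},\dots,2^{(K-1)/K})$.
4. $V(m)=O\big(m^{-1/(2-2^{1-K})}\big)$ for every $\lambda$.

**Proof.** By Theorem 1, $V(m)<v$ implies $m\ge cG(\lambda/v)$. By Theorem 2, $m\ge CG(\lambda/v)$ implies $V(m)\le Kv$. Now apply Theorem 3.

By the Borel–Cantelli lemma, almost every $\lambda$ satisfies the hypothesis of (c) for every $\eta>0$. In case 3 the hypothesis holds with $\eta=0$. Indeed, $n\cdot\lambda$ is then a nonzero algebraic integer in $\mathbb Q(2^{1/K})$. Its norm has modulus at least 1, and its other $K-1$ conjugates are $O(|n|)$. $\square$

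**Remark.** A superposition of independent single-type streams with $m_r$ phases has $\prod_rm_r$ phases. By Theorem 1 with $K=1$, its total variance is at least of order $m^{-1/K}$ when $m$ is large. For $K\ge2$ this is of larger order than $V(m)$, for every positive rate vector.

## 6. $MMAP_K|G_K|\infty$ model with catastrophes

As a performance measure we take the variance of the accumulated resources given the time since the last catastrophe, summed over the types. Let $\bar Q_r$ be the sum of $\bar B_r(u)$ over the type $r$ customers who arrived at times $-u\in(-A,0]$. Conditioning on $A$ and on the arrivals gives

$$\sum_rE\,|\alpha_r-E(\alpha_r\mid A)|^2=\sum_r\lambda_rE\int_0^A\Big(E|\zeta_r|^2\,\bar B_r(u)-|\bar\zeta_r|^2\bar B_r(u)^2\Big)du+\mathcal E, \tag{12}$$

where

$$\mathcal E=\sum_r|\bar\zeta_r|^2\,E\operatorname{Var}(\bar Q_r\mid A).$$

The first term on the right of (12) depends on the input only through its rates. It vanishes when service times and resources are deterministic. The variance of $E(\alpha_r\mid A)$ also depends on the input only through its rates. So the *excess variance* $\mathcal E$ is the only part that a smoother input can reduce. For independent Poisson streams it has order $|\lambda|$.

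In this section the constants depend only on $K$, the service distributions, the mean resources and the sojourn distribution.

**Lemma 3.** There are $c_1,c_2>0$ such that $c_1\operatorname{tr}\Sigma_1\le\mathcal E\le c_2\operatorname{tr}\Sigma_1$ for every MMAP.

**Proof.** Let $\mu_r$ be the Bartlett spectral measure of $N_r$ [17, Chapter 8]. For an MMAP it has a bounded density. For bounded integrable $g$ it satisfies $\operatorname{Var}\int g\,dN_r=\int|\hat g(\omega)|^2\mu_r(d\omega)$. Put $g_\omega(a)=\int_0^a\bar B_r(u)e^{i\omega u}du$. Then

$$(\Sigma_1)_{rr}=\int\frac{2\,\mu_r(d\omega)}{1+\omega^2},\qquad E\operatorname{Var}(\bar Q_r\mid A)=\int E|g_\omega(A)|^2\,\mu_r(d\omega).$$

It suffices to show that $E|g_\omega(A)|^2\asymp(1+\omega^2)^{-1}$.

For the upper bound, $|g_\omega(a)|$ is at most the mean service time. It is also at most $2/|\omega|$, because $\bar B_r$ is monotone.

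For the lower bound, fix a smooth $\varphi\ge0$ with compact support in $(0,a_0)$ and $\int\varphi\bar B_r>0$. Integration by parts gives

$$\int\varphi\bar B_r=\Big|\int\big(\varphi(a)e^{-i\omega a}\big)'g_\omega(a)\,da\Big|\le C(1+|\omega|)\Big(\int_0^{a_0}|g_\omega(a)|^2da\Big)^{1/2}.$$

The density of $A$ is bounded below on $[0,a_0]$, so the lower bound follows. $\square$

**Theorem 4.** There are positive constants $v_0,c,C$, independent of the rates, with the following property. Let all $\lambda_r>0$, let $\delta=\min_r\lambda_r/|\lambda|$, and let $v\ge v_0$. Let $m(\lambda,v)$ be the least number of phases of an MMAP with rate vector $\lambda$ for which $\mathcal E\le v$. Then

$$c\,G(\lambda/v)\ \le\ m(\lambda,v)\ \le\ C\,\delta^{-2K}\,G(\lambda/v).$$

**Proof.** Take $v_0=\max(c_1,8Kc_2)$.

If $\mathcal E\le v$, Lemma 3 gives $\Sigma_1\le S$ with $S=(v/c_1)\mathrm{Id}$. For this $S$ we have $s_1^2\ge v/c_1\ge1$. Theorem 1 with $\gamma=1$ gives $m\ge cG(c_1\lambda/v)$, and (11) gives the lower bound.

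For the upper bound, apply Theorem 2 with $S=v'\,\mathrm{Id}$, where $v'=v/(4Kc_2)$. By (11), the number of phases is at most $C\delta^{-2K}G(\lambda/v)$.

The integral $\int_0^\infty e^{-u}dY_r(u)$ has variance at most $v'/2$. Since $Y_r-N_r$ takes values in $[0,1)$, integration by parts shows that it differs from $\int_0^\infty e^{-u}dN_r(u)$ by at most 1. Hence $(\Sigma_1)_{rr}\le2v'+4$. By Lemma 3,

$$\mathcal E\le Kc_2(2v'+4)\le v.\qquad\square$$

For example, fix a traffic mix $\theta=\lambda/|\lambda|$ with positive coordinates. Suppose that the excess variance must be a factor $\kappa$ below the Poisson order, so that $v=|\lambda|/\kappa$. At every load $|\lambda|\ge v_0\kappa$, the least number of phases has order $G(\kappa\theta)$. This order is $\kappa$ when the ratios of rates are rational, and $\kappa^{2K/(K+1)+o(1)}$ for almost every mix.

**Remark.** Theorem 4 also holds without catastrophes ($A=\infty$), provided that each $B_r$ has a nonzero absolutely continuous component. In that case

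$$|g_\omega(\infty)|=\Big|1-\int e^{i\omega u}dB_r(u)\Big|\Big/|\omega| .$$

This function is continuous and positive, with value at 0 equal to the mean service time. It has order $1/|\omega|$ at infinity by the Riemann–Lebesgue lemma. So Lemma 3 remains valid.

## Conclusion

We have found the number of phases that an MMAP with positive rates needs in order to meet a positive definite covariance target. The answer is the lattice product (1), up to a factor depending only on the number of types and the balance parameter. Up to this factor, random walks on finite abelian groups play the role that the Erlang stream plays for one type. The lower bound applies to the entropy of the phase as well as to the number of phases. For the infinite-server model with catastrophes, the same formula gives the cost of reducing the excess variance to any target above a fixed threshold.

We have not determined the best constants or the true dependence on $\delta$ as $\delta\to0$. The queueing result concerns the sum of the variances over the types. The variance of a single resource pooled across types can correspond to a singular quadratic form, and it is not treated here.
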